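# Counting mistakes: Short proofs of the Gilboa–Samuelson theorem on subjective induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the central results of Gilboa and Samuelson (2012). An agent predicts a binary process drawn from a countable set of theories, rich enough to fit any finite history. The theories are deterministic or share an error rate $\varepsilon<1/2$. An agent who relies on likelihood alone, and breaks ties without bias, predicts at chance. Suppose instead that she also uses a subjective order in which each theory has finitely many weak superiors. With a suitable fixed tolerance for error and a sufficiently long grace period, her payoff is arbitrarily close to the optimum $1-\varepsilon$. With a tolerance computed from the data, it equals $1-\varepsilon$. The proofs add up the losses of finitely many theories, and never need to show that the agent settles on one of them.

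## 1. Introduction

### 1.1 Choosing among theories

A forecaster who can explain every past can also justify every prediction. If her stock of theories is rich, some of those that fit her data say that the next observation will be 0, and others say that it will be 1. On what basis is she to choose?

Gilboa and Samuelson (2012), henceforth GS, answer that she needs a ranking of theories fixed before the data arrive. Their central result is that likelihood alone fails, while likelihood combined with a sufficiently discriminating ranking succeeds. It consists of their Propositions 1 and 2 for deterministic processes and their Propositions 4, 6, and 7 for random ones. We prove all five under the original assumptions.

### 1.2 Convergence and accounting

The difficulty lies in the random case. GS approach it by following the agent's choices over time. When her tolerance for error is fixed, they argue that she eventually keeps a single theory. When it must be learned, they have her simulate many tolerance levels and look for one at which her choices stop changing.

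We keep accounts instead. As long as the true theory is acceptable to the agent, she uses only the finitely many theories that she ranks at least as high. Each of these can accumulate only a small loss while itself remaining acceptable. Her loss is at most the sum of theirs, however often she switches among them.

### 1.3 Results

Throughout, the set of theories is countable and rich, it contains the truth, and the error rate $\varepsilon$ is uniform. The subjective order is discriminating in the sense of Section 2.3. There are three conclusions.

- Likelihood with unbiased tie-breaking earns $1/2$. In the absence of noise, adding the subjective order earns $1$.
- With a fixed tolerance, the payoff falls short of $1-\varepsilon$ by at most the sum of two explicit terms. The bound follows from one expectation. Both terms vanish as the threshold of acceptable fit rises to $1-\varepsilon$, provided the grace period grows quickly enough. An example shows that this proviso cannot be dropped.
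- A threshold given by a one-line formula, which does not involve $\varepsilon$, earns exactly $1-\varepsilon$.

Section 2 sets out the model. Section 3 treats deterministic processes, where the arguments are standard and we claim no novelty. Section 4 treats random processes and contains the simplification. Section 5 compares the proofs and gives an extension.

The ingredients have precedents in learning theory. The deterministic argument is Gold's (1967) identification by enumeration, in the mistake-counting form found in Hutter (2009, Section 2). Lu (2024) bounds errors in a noiseless model by giving each of finitely many predictors a budget. Abbasi-Yadkori, Pacchiano, and Phan (2020) bound regret in bandit model selection by looking at the last time each candidate is used. Selecting an early hypothesis that fits within a shrinking margin goes back at least to Cover (1973), and Høgsgaard and Pabbaraju (2026) use a related rule. Angluin and Laird (1988) estimate a noise rate from the best observed fit. These last three papers assume independent and identically distributed samples. Hutter (2009) allows arbitrary dependence, but studies minimum description length rather than the relations of GS. Our contribution is to apply these ideas to the GS relations, for which the original proofs are the only earlier ones we know.

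## 2. The model

### 2.1 Histories and theories

In each period $n=0,1,\dots$, the agent sees an input $x_n$ and predicts an outcome $y_n\in\{0,1\}$. The sequence of inputs is fixed. The history $h_n$ lists the earlier inputs and outcomes, together with $x_n$.

Fix $\varepsilon\in[0,1/2)$ and write $p=1-\varepsilon$. A *theory* $t$ assigns to each history a probability $t(h)\in\{\varepsilon,p\}$ that the next outcome is 1. It *predicts* the outcome to which it gives probability $p$. We identify a theory with its predictions. The agent considers a set $D$ of theories, one of which, $d$, generates the data.

Let $c_n(t)$ be the number of correct predictions made by $t$ in periods $0,\dots,n-1$.

**Assumption 1.** *The set $D$ is countable, and for every history $h_n$ some $t\in D$ has $c_n(t)=n$.*

This is GS's Assumption 1 when $\varepsilon=0$, and their Assumption 4 when $\varepsilon>0$.

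### 2.2 Payoffs and losses

A *relation* $\succsim$ gives a complete and transitive ranking $\succsim_h$ of $D$ for each history $h$. In period $n$, the agent follows a theory $s_n$ that is best under $\succsim_{h_n}$. Except in Proposition 1, she may break ties in any way that does not anticipate the outcome.

Given $h_n$, theory $t$ is correct with probability $p-\ell_n(t)$. Here the *loss* $\ell_n(t)$ is $0$ if $t$ and $d$ make the same prediction, and is $1-2\varepsilon$ otherwise. Define the cumulative loss of a theory and the expected cumulative loss of the agent by

$$R_n(t)=\sum_{j<n}\ell_j(t),\qquad \Lambda_T=E\sum_{n<T}\ell_n(s_n).$$

The payoff $\Pi(d,\succsim)$ is a Banach limit of the expected frequency of correct predictions, $p-\Lambda_T/T$. We use only the consequence

$$p-\limsup_{T\to\infty}\frac{\Lambda_T}{T}\ \le\ \Pi(d,\succsim)\ \le\ p. \tag{1}$$

### 2.3 Likelihood and subjective orders

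When $\varepsilon=0$, the likelihood of $t$ is 1 if $c_n(t)=n$ and is 0 otherwise. When $\varepsilon>0$, its average log likelihood is $\theta(c_n(t)/n)$, where $\theta(z)=z\log p+(1-z)\log\varepsilon$ is strictly increasing. GS's requirement that the average log likelihood be at least $\theta(\gamma)$ is therefore

$$c_n(t)\ge\gamma n. \tag{2}$$

Given a threshold $\gamma\in[0,1]$, we say that $t$ *passes test $n$* if (2) holds. No logarithms are needed from here on.

A *subjective order* $\succsim^S$ is a complete and transitive ranking of $D$ that does not depend on the history. It is *discriminating* if $\{t':t'\succsim^S t\}$ is finite for every $t$. Every nonempty set of theories then has a best element. Given such an order, put

$$F=\{t\in D:t\succsim^S d\},\qquad r=|F|<\infty.$$

## 3. Deterministic processes: One mistake per theory

### 3.1 Likelihood alone

The relation $\succsim^L$ ranks theories by likelihood. For $\varepsilon>0$, its tolerant version $\succsim^{L,\gamma}$ ranks them by $\min\{c_n(t),\gamma n\}$. The same argument disposes of both.

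**Assumption 2.** *Whenever some best theories predict 0 and others predict 1, the agent makes each prediction with probability $1/2$.*

**Proposition 1** (GS, Propositions 1 and 4). *Let Assumptions 1 and 2 hold. For every $d\in D$, the relation $\succsim^L$ has payoff $1/2$. If $\varepsilon>0$, so does $\succsim^{L,\gamma}$ for every $\gamma\in[0,1]$.*

### 3.2 Adding a subjective order

The relation $\succsim^{LS}$ ranks theories by likelihood and breaks ties by $\succsim^S$.

**Proposition 2** (GS, Proposition 2). *Let $\varepsilon=0$ and let Assumption 1 hold. For every discriminating $\succsim^S$ and every $d\in D$, the agent using $\succsim^{LS}$ makes at most $r-1$ mistakes. Hence $\Pi(d,\succsim^{LS})=1$, and under Assumption 2, $\succsim^{LS}$ strictly dominates $\succsim^L$.*

Each member of $F$ can mislead the agent once. With noise, a single mistake no longer disqualifies a theory, and this allowance must be replaced by a larger one.

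## 4. Random processes: A budget per theory

### 4.1 Fixed tolerance

Fix a threshold $\gamma$ and a grace period $k\ge1$. At history $h_n$, GS's relation $\succsim^{LS,\gamma,k}$ ranks theories by how many of the tests $k,\dots,n$ they pass, and breaks ties by $\succsim^S$. If $n<k$, there are no tests. Since no theory can do better than to pass every test,

$$\text{if } d \text{ passes tests } k,\dots,n,\text{ then so does } s_n,\text{ and } s_n\in F. \tag{3}$$

Let $q(\gamma,k)$ be the probability that $d$ fails some test $n\ge k$. The successes of $d$ are independent trials with probability $p$, so $q$ depends only on $\varepsilon$, $\gamma$, and $k$.

**Proposition 3** (GS, Proposition 6). *Let $\varepsilon>0$ and let Assumption 1 hold. For every discriminating $\succsim^S$, every $d\in D$, every $\gamma\in[0,p]$, and every $k\ge1$,*

$$p-r(p-\gamma)-q(\gamma,k)\ \le\ \Pi(d,\succsim^{LS,\gamma,k})\ \le\ p.$$

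*For each $\gamma<p$, we have $q(\gamma,k)\to0$ as $k\to\infty$. Thus the payoff tends to $1-\varepsilon$ as $\gamma\nearrow1-\varepsilon$ and $k\to\infty$, with $k$ growing quickly enough that $q(\gamma,k)\to0$.*

The two terms are the costs of the two possible errors. A false theory may be tolerated, at a cost of at most $p-\gamma$ per period, or the true theory may be rejected.

### 4.2 How the limits must be taken

GS state their limit without relating $k$ to $\gamma$, though their proof chooses $k$ after $\gamma$. The next example shows that the condition $q(\gamma,k)\to0$ gives up nothing. Along any sequence of parameters that violates it, the conclusion is false.

**Example 1.** Let $\varepsilon>0$ and let $d$ always predict 1. For each finite set $A$ of periods, let $t_A$ predict 1 in exactly those periods. Let $D$ consist of these theories. Rank $d$ first, followed by the $t_A$ in increasing order of $\sum_{j\in A}2^j$. Assumption 1 holds and the order is discriminating.

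The agent uses $d$ until it fails a test. In any period $n$ from then on, she uses some $t_A$, because one of these has a perfect record. Moreover $n\notin A$, since deleting $n$ from $A$ would improve the theory's rank without changing its record. She therefore predicts 0 forever, and

$$\Pi(d,\succsim^{LS,\gamma,k})=p-(1-2\varepsilon)\,q(\gamma,k).$$

The nondegenerate zero-mean random walk $c_n(d)-pn$ is almost surely negative infinitely often. Hence, for each $k$, $q(\gamma,k)\to1$ as $\gamma\nearrow p$. If $\gamma$ rises too quickly relative to $k$, the payoff tends to $\varepsilon$. ♦

### 4.3 Tolerance computed from the data

An agent who does not know $\varepsilon$ can set her standard by the best record on a growing list of theories. Fix any enumeration $t_1,t_2,\dots$ of $D$. For $n\ge1$, let

$$M_n=\max_{i\le n}c_n(t_i),\qquad \gamma_n=\frac{\max\{0,\,M_n-2n^{2/3}\}}{n},\qquad k_n=n. \tag{4}$$

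Put $\gamma_0=0$ and $k_0=1$, and define

$$\succsim^{S*}_{h_n}\ =\ \succsim^{LS,\gamma_n,k_n}_{h_n}.$$

In words, the agent uses her favorite theory among those that trail the best of the first $n$ by at most $2n^{2/3}$ correct predictions. The definition makes no reference to $\varepsilon$.

**Proposition 4** (GS, Proposition 7). *Let Assumption 1 hold and let $\succsim^S$ be discriminating. For every $\varepsilon\in(0,1/2)$ and every $d\in D$:*

*(i) $\Pi(d,\succsim^{S*})=1-\varepsilon$;*

*(ii) $\succsim^{S*}_{h_n}$ coincides with $\succsim^{LS,\gamma_n,k_n}_{h_n}$ on all of $D$, where $k_n\to\infty$ and, almost surely, $\gamma_n\to1-\varepsilon$.*

The margin in (4) is wide enough to keep the truth acceptable. It is also narrow enough that each theory the agent consults has a budget of only about $n^{2/3}$.

## 5. Discussion

### 5.1 What has been simplified

GS prove their Proposition 6 by conditioning on the survival of the truth, arguing that one theory is eventually used forever, and converting its likelihood into a payoff. The middle step needs a convention for ties, since the agent could otherwise alternate between surviving theories of equal rank. Our proof replaces the last two steps with one expectation, allows any tie-breaking, and gives a bound at every finite horizon.

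For their Proposition 7, GS form a grid of $2^n+1$ thresholds in period $n$. They simulate the agent's choices at each threshold over the last $n/2$ periods, intersect the resulting sets of best theories, and take the highest threshold with a nonempty intersection. They then return to the argument for Proposition 6. Formula (4) replaces this construction, and part (ii) holds with equality of relations by definition. The price is that we use the Azuma–Hoeffding inequality where they use the law of large numbers.

### 5.2 Stability

With $k_n=n$, the agent runs only the current test. Proposition 4 thus shows that, in this model, a preference for consistently successful theories is unnecessary once the threshold is chosen well. Such a preference is also harmless. In particular, one may retain GS's window of about $n/2$ periods.

**Proposition 5.** *Under the hypotheses of Proposition 4, let $k_n\to\infty$ be any deterministic sequence with $1\le k_n\le n$ for $n\ge1$. Both conclusions continue to hold if period $n$ uses the grace period $k_n$ and the threshold $\gamma_{k_n}$, with $\gamma_1,\gamma_2,\dots$ given by (4).*

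## Appendix: Proofs

**Proof of Proposition 1.** Apply Assumption 1 to the two extensions of $h_n$ by $y_n=0$ and by $y_n=1$. This gives two theories with perfect records at $h_n$ and opposite predictions. Both are best theories. By Assumption 2, the agent is correct with probability $1/2$ in every period. ∎

**Proof of Proposition 2.** Since $d$ is never refuted, the agent always uses an unrefuted member of $F$. Each mistake refutes the theory in use. This can happen at most once to each member of $F$, and never to $d$. ∎

**Proof of Proposition 3.** Fix a horizon $T$ and a theory $t$. Let $\tau=\tau(t)$ be the first $n\ge k$ at which $t$ fails its test, or $T$ if that is earlier. Then

$$c_\tau(t)\ge\gamma\tau-k.$$

This is trivial if $\tau\le k$. Otherwise $t$ passed test $\tau-1$, so $c_\tau(t)\ge\gamma(\tau-1)$.

The history $h_n$ determines whether $n<\tau$, and given $h_n$, theory $t$ is correct with probability $p-\ell_n(t)$. Summing over $n<T$ gives $E\,c_\tau(t)=E[p\tau-R_\tau(t)]$, as in the identity of Wald (1944). Therefore

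$$E\,R_\tau(t)=E[p\tau-c_\tau(t)]\le(p-\gamma)T+k.$$

Suppose $d$ passes every test from $k$ on. By (3), the agent uses only theories $t\in F$, and in the first $T$ periods she uses each only before $\tau(t)$. Her total loss in these periods is then at most $\sum_{t\in F}R_{\tau(t)}(t)$. On the remaining event, which has probability $q(\gamma,k)$, her loss is at most $T$. Since losses are nonnegative,

$$\Lambda_T\le r\big[(p-\gamma)T+k\big]+q(\gamma,k)\,T.$$

Divide by $T$ and apply (1). Finally, $c_n(d)/n\to p$ almost surely by the strong law of large numbers, so $q(\gamma,k)\to0$ as $k\to\infty$ whenever $\gamma<p$. ∎

**Proof of Proposition 4.** We use the inequality of Hoeffding (1963) and Azuma (1967). If a martingale $Z$ starts at 0 and has increments in $[-1,1]$, then $P(|Z_n|>a)\le2e^{-a^2/(2n)}$ for every $a>0$.[^1]

*Step 1: Records reflect losses.* For each $t$, the process $c_n(t)-pn+R_n(t)$ is such a martingale. Its increment is the indicator of a correct prediction minus the conditional probability of one. Hence the event $G_n$ that

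$$|c_n(t_i)-pn+R_n(t_i)|\le n^{2/3}\quad\text{for all } i\le n \tag{5}$$

fails with probability at most $2n\,e^{-n^{1/3}/2}$. These probabilities are summable.

*Step 2: The truth passes, and the chosen theory has a small loss.* Let $n$ be large enough that $F\subset\{t_1,\dots,t_n\}$ and $n^{-1/3}\le p$, and suppose $G_n$ holds. Since $R_n\ge0$ and $R_n(d)=0$, (5) gives

$$pn-n^{2/3}\le c_n(d)\le M_n\le pn+n^{2/3}.$$

By (4), it follows that

$$p-3n^{-1/3}\ \le\ \gamma_n\ \le\ p-n^{-1/3}\ \le\ c_n(d)/n. \tag{6}$$

The Borel–Cantelli lemma now gives $\gamma_n\to p$ almost surely, which proves (ii). By (6), $d$ passes test $n$. By (3), $s_n$ passes it too and lies in $F$. Applying (5) to $s_n$,

$$R_n(s_n)\le(p-\gamma_n)n+n^{2/3}\le4n^{2/3}.$$

*Step 3: Adding up.* Put $b_n=4n^{2/3}$, and call period $n$ *safe* if $s_n\in F$ and $R_n(s_n)\le b_n$. By Steps 1 and 2, the probability that period $n$ is unsafe tends to 0.

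Fix $T$ and $t\in F$, and consider the safe periods before $T$ in which the agent uses $t$. If there are any, let $m$ be the last. Her losses in these periods total at most $R_m(t)+1\le b_T+1$. Every unsafe period costs at most 1, so

$$\Lambda_T\le r(b_T+1)+\sum_{n<T}P(\text{period } n \text{ is unsafe})=o(T).$$

Part (i) follows from (1). ∎

**Proof of Proposition 5.** Part (ii) follows from $\gamma_k\to p$ almost surely. For (i), let $n$ be large and write $k=k_n$. Suppose that $G_j$ holds for all $j\ge k$, an event whose probability tends to 1. By (6),

$$\gamma_k\le p-k^{-1/3}\le p-j^{-1/3}\le c_j(d)/j\quad\text{for all } j\ge k.$$

Thus $d$ passes tests $k,\dots,n$ at threshold $\gamma_k$. By (3), (5), and (6), we have $s_n\in F$ and

$$R_n(s_n)\le(p-\gamma_k)n+n^{2/3}\le4n\,k_n^{-1/3}.$$

Step 3 above uses only that $b_n$ is nondecreasing and $o(n)$, so it applies with $b_n=\max_{1\le m\le n}4m\,k_m^{-1/3}$. ∎

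[^1]: For completeness: by convexity, each increment $X$ satisfies $E[e^{\lambda X}\mid\text{past}]\le\cosh\lambda\le e^{\lambda^2/2}$, so $E\,e^{\lambda Z_n}\le e^{n\lambda^2/2}$. Apply Markov's inequality with $\lambda=a/n$, to $Z$ and to $-Z$.

## References

Abbasi-Yadkori, Yasin, Aldo Pacchiano, and My Phan (2020), "Regret balancing for bandit and RL model selection." arXiv:2006.05491.

Angluin, Dana and Philip Laird (1988), "Learning from noisy examples." *Machine Learning*, 2, 343–370.

Azuma, Kazuoki (1967), "Weighted sums of certain dependent random variables." *Tôhoku Mathematical Journal*, 19, 357–367.

Cover, Thomas M. (1973), "On determining the irrationality of the mean of a random variable." *Annals of Statistics*, 1, 862–871.

Gilboa, Itzhak and Larry Samuelson (2012), "Subjectivity in inductive inference." *Theoretical Economics*, 7, 183–215.

Gold, E. Mark (1967), "Language identification in the limit." *Information and Control*, 10, 447–474.

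Hoeffding, Wassily (1963), "Probability inequalities for sums of bounded random variables." *Journal of the American Statistical Association*, 58, 13–30.

Høgsgaard, Mikael Møller and Chirag Pabbaraju (2026), "Agnostic language identification and generation." arXiv:2601.23258.

Hutter, Marcus (2009), "Discrete MDL predicts in total variation." arXiv:0909.4588.

Lu, Zhou (2024), "When is inductive inference possible?" *Advances in Neural Information Processing Systems*, 37. arXiv:2312.00170.

Wald, Abraham (1944), "On cumulative sums of random variables." *Annals of Mathematical Statistics*, 15, 283–296.
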